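\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\LN}{\mathbb L_N}
\newcommand{\GN}{\mathbb G_N}
\newcommand{\Ps}{\mathcal P_s}
\newcommand{\CFL}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
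\newcommand{\by}{\mathbf y}
\newcommand{\br}{\mathbf r}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Runge-Kutta methods in $\ell^p$]{Which explicit Runge-Kutta methods are stable in $\ell^p$?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65L20, 65M12, 47D06}
\keywords{Runge-Kutta methods, $\ell^p$-stability, contraction semigroups, resolvent condition, imaginary interval condition, method of lines.}

\begin{abstract}
We ask which explicit Runge-Kutta (RK) methods are power bounded, under a CFL condition and uniformly in the dimension, on all linear autonomous systems whose flow is contractive in $\ell^p$. For $p=2$, Tadmor showed that these are the methods satisfying the imaginary interval condition. For real systems and $1<p<\infty$, $p\neq2$, we prove that the method with stability polynomial $1+z+a_2z^2+\dots$ is stable if and only if $a_2\geq 1/2$. In this setting Heun's method and all other methods of order at least two are stable, and forward Euler is not. For complex systems, we prove that the interval condition characterizes stability if and only if $p\in\{1,2,\infty\}$.
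\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction --- stability outside $\ell^2$}

The method of lines leads to linear systems $\dot\by=\LN\by$ whose dimension $N$ grows as the mesh is refined. A consistent, explicit $s$-stage Runge-Kutta (RK) method advances such a system by
\begin{equation}\label{eq:RK}
\bu_{n+1}=\Ps(\Delta t\,\LN)\bu_n,\qquad \Ps(z)=1+z+a_2z^2+\dots+a_sz^s,\quad a_k\in\R .
\end{equation}
The Taylor polynomials of $e^z$ of degrees $1,2,3,4$ give forward Euler (with $a_2=0$), Heun's method, RK3 and RK4. All methods of order at least two have $a_2=1/2$. We are concerned with bounds on \eqref{eq:RK} which do not depend on $N$, measured in the $\ell^p$-norm $|\cdot|_p$ and in the induced matrix norm\footnote{A real matrix has the same norm on $\R^N$ and on $\C^N$. For $p<\infty$ this follows by averaging $|\Re(e^{i\theta}\bw)|_p^p$ over $\theta$. Positive weights, such as cell volumes, can be included by a diagonal change of variables.} $\|\cdot\|_p$.

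We call a matrix $A$ \emph{$\ell^p$-negative} if $\|e^{tA}\|_p\leq1$ for all $t\geq0$. For $1<p<\infty$, differentiation of $|e^{tA}\bu|_p^p$ shows that this is equivalent to
\begin{equation}\label{eq:negative}
\cE_A(\bu):=-\Re\sum_j(A\bu)_j\overline{J(u_j)}\geq0\quad\text{for all }\bu,\qquad J(u):=|u|^{p-2}u .
\end{equation}
For $p=\infty$ it is equivalent to $\Re A_{jj}+\sum_{k\neq j}|A_{jk}|\leq0$ for all $j$. Transposition exchanges $p$ with the conjugate exponent $p'$.

\begin{definition}[{\bf $\ell^p$-stability}]\label{def:stable}
The method \eqref{eq:RK} is \emph{$\ell^p$-stable for real systems} if there are constants $\CFL,K>0$ such that, for every $N$ and every real $\ell^p$-negative $\LN$,
\begin{equation}\label{eq:stable}
\Delta t\,\|\LN\|_p\leq\CFL\quad\Longrightarrow\quad\|\Ps^n(\Delta t\,\LN)\|_p\leq K,\qquad n=1,2,\dots .
\end{equation}
Such a $\CFL$ is an \emph{admissible CFL number}. Stability for complex systems is defined in the same way.
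\end{definition}

Below, $K$ and $c$ are positive constants which may change from line to line. They may depend on $p$, on the method and on $\CFL$, but not on $n$, $N$ or the matrix. We first review three existing approaches to \eqref{eq:stable}.

\subsection{The numerical range}\label{sec:range}
A method satisfies the \emph{imaginary interval condition} if
\begin{equation}\label{eq:IIC}
|\Ps(iy)|\leq1\quad\text{for all sufficiently small real }y .
\end{equation}
Kreiss and Scherer \cite{KS1992} showed that $|\Ps|\leq1$ then holds on a semi-disc
\[
B_R^-:=\{z:\ \Re z\leq0,\ |z|\leq R\},\qquad R>0 .
\]
We write $\CFL_s$ for the largest such radius. It is $\sqrt3$ for RK3 and about $2.61$ for RK4. Since
\begin{equation}\label{eq:a2}
|\Ps(iy)|^2=1+(1-2a_2)y^2+O(y^4),
\end{equation}
the interval condition implies $a_2\geq1/2$. Heun's method shows that the converse is false.

Tadmor \cite[Theorem 4.4]{Tad2023} proved that \eqref{eq:IIC} implies $\ell^2$-stability with CFL number $\CFL_s$. Plane rotations show that it is also necessary. His proof covers real and complex systems alike. It uses the fact that the numerical range is a $(1+\sqrt2)$-spectral set \cite{CP2017}, a constant which has since been lowered to $2$ \cite{Jin2026,LS2026}. There is no such fact for $p\neq2$: the corresponding constant of the $N\times N$ Jordan block is at least $N^{|1/2-1/p|}/\sqrt6$ \cite[Theorem 4.3]{BHSVW2024}.

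\subsection{General norms}\label{sec:general}
Bounds valid in arbitrary norms were derived from semigroup theory \cite{BT1979}, and from numerical ranges and resolvent conditions \cite{LS1991,SS1997}. For general contraction semigroups these bounds grow like a power of $n$ or of $N$, and some growth is unavoidable. For example, the fifth-order upwind difference has symbol $i\xi-\xi^6/60+O(\xi^7)$ and generates a bounded semigroup on every $\ell^p(\Z)$, hence a contraction semigroup in an equivalent norm. RK4 adds a dispersive term of order five, and at small Courant numbers its powers grow like $n^{|1/2-1/p|/6}$ \cite{Tho1965,BTW1975}. A proof of \eqref{eq:stable} for RK4 and $p\neq2$ must therefore use the exact geometry of the $\ell^p$-norm.

\subsection{The circle condition}\label{sec:circle}
Uniform bounds are available when a forward Euler step is contractive,
\begin{equation}\label{eq:circle}
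\|A+\CFL\I\|_p\leq\CFL,\qquad A=\Delta t\,\LN .
\end{equation}
This is the circle condition of \cite{Spi1985,KLS1987}, and the starting point for strong stability preserving methods \cite{GST2001}. It bounds $\|\Ps^n(A)\|_p$ by the sum of the moduli of the Fourier coefficients of $h^n$, where $h(\theta)=\Ps(\CFL(e^{i\theta}-1))$. We have $h(0)=1$, and $|h(\theta)|\leq1-c\theta^2$ on $[-\pi,\pi]$ if $\CFL$ is small. For such trigonometric polynomials the sums are bounded in $n$ \cite{Tho1965}.

For $p=1,\infty$, every \emph{real} $\ell^p$-negative $A$ with $\|A\|_p\leq\CFL$ satisfies \eqref{eq:circle}, as one reads from its column or row sums. Thus all methods \eqref{eq:RK} are $\ell^1$- and $\ell^\infty$-stable for real systems.

\medskip\noindent
{\bf The stability question in $\ell^p$}. For real systems, the interval condition is therefore sufficient when $p=1,2,\infty$. One cannot interpolate between these cases, because $\LN$ is assumed negative for a single exponent only. This leads us to ask:
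\begin{quote}
Does the imaginary interval condition govern the stability of RK methods in $\ell^p$? If not, what replaces it?
\end{quote}

For \emph{real} systems we give a complete answer in theorem \ref{thm:real}. If $1<p<\infty$ and $p\neq2$, then
\[
\text{the method \eqref{eq:RK} is $\ell^p$-stable for real systems}\quad\Longleftrightarrow\quad a_2\geq\tfrac12 .
\]
So $p=2$ is the only exponent for which Heun's method is unstable on real systems, and $p=1,\infty$ are the only ones for which forward Euler is stable. Moreover, under the interval condition every $\CFL<\CFL_s$ is admissible for real systems, for all $1\leq p\leq\infty$.

For \emph{complex} systems, scalar equations show that the interval condition is necessary for every $p$. We prove that it is sufficient for $p=1,\infty$, again with any $\CFL<\CFL_s$ (theorem \ref{thm:max}). For each $p\notin\{1,2,\infty\}$ we exhibit a second-order method which satisfies it and has no admissible CFL number (theorem \ref{thm:complex}).

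The threshold $a_2=1/2$ has the following explanation. For $1<p<\infty$, $p\neq2$, contractivity forces a real system with bounded generator to damp oscillations of frequency $y$ at a rate of at least $c|y|^\gamma$, where $\gamma=1+\min\{p,p'\}<3$ (section \ref{sec:resolvent}). This dominates a cubic error of the time discretization. On the other hand, the damping can be as weak as $|y|^{2+\sigma}$ with $\sigma>0$ (section \ref{sec:not-enough}), so it does not dominate a quadratic error.

\section{The circle condition is not enough}\label{sec:not-enough}

\subsection{A contractive scheme with very little dissipation}
Let $N$ be a power of two, let $(S\bu)_j=u_{j+1}$ be the cyclic shift, and put $\Delta_h=S^h-2\I+S^{-h}$. Sums over $h$ always run over $h=1,2,4,8,\dots$. Note that $\Delta_h=0$ for $h\geq N$. We add to the centered difference a fourth-order viscosity on every dyadic scale,
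\begin{equation}\label{eq:G}
\GN:=\frac{S-S^{-1}}2-\frac M4\sum_hh^{-2-\sigma}\Delta_h^2,\qquad 0<\sigma<1,\quad M>0 .
\end{equation}
This is a real circulant with $\|\GN\|_p\leq1+6M$. Its eigenvalues are
\[
i\sin\xi-M\psi(\xi),\quad \xi\in\tfrac{2\pi}N\Z,\qquad\psi(\xi):=4\sum_hh^{-2-\sigma}\sin^4(h\xi/2).
\]
Splitting the sum at $h=1/|\xi|$ gives
\begin{equation}\label{eq:psi}
0\leq\psi(\xi)\leq K|\xi|^{2+\sigma},\qquad|\psi'(\xi)|\leq K|\xi|^{1+\sigma}.
\end{equation}

\begin{proposition}[{\bf Negativity of $\GN$}]\label{prop:G}
For every $1<p<\infty$ there are $\sigma\in(0,1)$ and $M>0$, independent of $N$, such that $\GN$ is $\ell^p$-negative.
\end{proposition}

\begin{corollary}[{\bf Instability for $a_2<1/2$}]\label{cor:unstable}
If $1<p<\infty$ and $a_2<1/2$, then \eqref{eq:RK} is not $\ell^p$-stable for real systems.
\end{corollary}

\begin{proof}
Fix any $\lambda>0$. By \eqref{eq:a2} and \eqref{eq:psi},
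\[
\big|\Ps\big(\lambda(i\sin\xi-M\psi(\xi))\big)\big|^2=1+(1-2a_2)\lambda^2\xi^2+O(|\xi|^{2+\sigma}).
\]
This exceeds $1$ for small $\xi\neq0$, so $\Ps(\lambda\GN)$ has spectral radius larger than $1$ for large $N$.
\end{proof}

In particular, no fixed positive multiple of $\GN$ satisfies a circle condition uniformly in $N$.

\begin{remark}[{\bf Godunov's barrier}]
The system $\dot\by=\Delta x^{-1}\GN\by$ is an $\ell^p$-contractive approximation of $y_t=y_x$ which is accurate of order $1+\sigma$. In $\ell^1$ and $\ell^\infty$ the order of such schemes is limited to one \cite{God1959}. The viscosity in \eqref{eq:G} is nonlocal. By comparison, differential operators of order higher than two are not $L^p$-dissipative for $p\neq2$ \cite{LM1999}.
\end{remark}

\subsection{Proof of proposition \ref{prop:G}}
We compare $\cE_{\GN}$ with a quadratic form in new variables. These refine the substitution $u\mapsto|u|^{p/2}$ of the Stroock-Varopoulos inequality \cite{Var1985}. Put $\mu:=1-2/p\in(-1,1)$, fix an integer $k\geq2$ with $k^2(1-\mu^2)>1$, and define $\alpha>0$ and $\beta\geq0$ by
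\[
\beta^2=\frac{\mu^2}{k^2-1},\qquad\alpha^2=1-k^2\beta^2,\qquad\text{so that}\quad\alpha^2+\beta^2=1-\mu^2 .
\]
For $u=|u|e^{i\theta}$ let $\Phi(u):=|u|^{p/2}(\alpha e^{i\theta},\beta e^{ik\theta})\in\C^2$. Viscosity and transport will be represented by
\begin{align*}
e(u,v)&:=\Re\big[(v-u)\overline{(J(v)-J(u))}\big],\\
F(u,v)&:=\Re\big[v\overline{J(u)}-u\overline{J(v)}\big]+\mu(|v|^p-|u|^p).
\end{align*}
Errors will be measured by
\begin{equation}\label{eq:b}
b(w,w'):=\frac{|w'-w|^3}{\big(\frac14|w+w'|^2+2|w'-w|^2\big)^{1/2}},\qquad w,w'\in\C^2,\quad b(0,0):=0,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

\begin{lemma}[{\bf Two-point inequalities}]\label{lem:two}
There is a constant $K$, depending only on $p$, such that for all $u,v\in\C$,
\[
0\leq e(u,v)-|\Phi(v)-\Phi(u)|^2\leq Kb(\Phi(u),\Phi(v)),\qquad|F(u,v)|\leq Kb(\Phi(u),\Phi(v)).
\]
\end{lemma}

\begin{proof}
For $uv\neq0$ put $e^t=|v/u|^{p/2}$, $\varphi=\arg(v/u)\in[-\pi,\pi]$ and $\Pi=2|uv|^{p/2}$. Then
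\begin{equation}\label{eq:eF}
e(u,v)=\Pi(\cosh t-\cosh\mu t\,\cos\varphi),\qquad F(u,v)=\Pi(\mu\sinh t-\sinh\mu t\,\cos\varphi),
\end{equation}
and $|\Phi(v)-\Phi(u)|^2=\Pi\big((1-\mu^2)\cosh t-\alpha^2\cos\varphi-\beta^2\cos k\varphi\big)$. Hence $e(u,v)-|\Phi(v)-\Phi(u)|^2$ equals $\Pi$ times
\[
\big[\mu^2(\cosh t-1)-(\cosh\mu t-1)\cos\varphi\big]+\beta^2\big[k^2(1-\cos\varphi)-(1-\cos k\varphi)\big].
\]
The first bracket is nonnegative because $|\mu|<1$, and the second because $|\sin kx|\leq k|\sin x|$. Both brackets, and also $F/\Pi$, are $O(|t|^3+|\varphi|^3)$ near $t=\varphi=0$.

All the quantities in the lemma are continuous and homogeneous of degree $p$, so we may restrict to the compact set $|u|^p+|v|^p=1$. Since $\alpha>0$, the function $b(\Phi(u),\Phi(v))$ vanishes there only on the diagonal $u=v$, and near the diagonal it is at least $c(|t|^3+|\varphi|^3)$. The upper bounds follow.
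\end{proof}

Now fix $\bu\in\C^N$, put $w_j=\Phi(u_j)$, and define
\[
E_h=\frac1{h^2}\sum_je(u_j,u_{j+h}),\quad D_h=\frac1{h^2}\sum_j|w_{j+h}-w_j|^2,\quad B_h=\frac1{h^2}\sum_jb(w_j,w_{j+h}).
\]
All three vanish for $h\geq N$. The parallelogram law gives
\[
D_h-D_{2h}=\frac1{4h^2}\sum_j|w_{j+h}-2w_j+w_{j-h}|^2\geq0 .
\]
Set $\mathcal D=\sum_hh^{-\sigma}(D_h-D_{2h})$ and $\mathcal B=\sum_hh^{-\sigma}B_h$. We apply the elementary three-point inequality of lemma \ref{lem:three} to $(w_{j-h},w_j,w_{j+h})$ and sum over $j$, to find
\[
B_h\leq\tfrac{19}{20}B_{2h}+K(D_h-D_{2h}),\qquad\text{and so}\qquad\mathcal B\leq\tfrac{19}{20}2^\sigma\mathcal B+K\mathcal D .
\]
If $2^\sigma\leq1.02$, it follows that
\begin{equation}\label{eq:Hardy}
\mathcal B\leq K\mathcal D,\qquad\text{with $K$ independent of $\sigma$.}
\end{equation}

Next, $\Delta_h^2=\Delta_{2h}-4\Delta_h$, and summation by parts gives $\Re\sum_j(\Delta_h\bu)_j\overline{J(u_j)}=-h^2E_h$. Therefore
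\[
\cE_{\GN}(\bu)=M\sum_hh^{-\sigma}(E_h-E_{2h})-\frac12\sum_jF(u_j,u_{j+1}).
\]
By lemma \ref{lem:two}, $E_h=D_h+R_h$ with $0\leq R_h\leq KB_h$. The remainders almost telescope, and \eqref{eq:Hardy} yields
\[
\sum_hh^{-\sigma}(E_h-E_{2h})=\mathcal D+R_1-(2^\sigma-1)\sum_{h\geq2}h^{-\sigma}R_h\geq\big(1-K(2^\sigma-1)\big)\mathcal D .
\]
Fix $\sigma>0$ so small that the right side is at least $\mathcal D/2$. Finally, $|\sum_jF(u_j,u_{j+1})|\leq KB_1\leq K\mathcal D$, so $\cE_{\GN}(\bu)\geq0$ once $M$ is large enough. \qed

\section{Real negative matrices and a dissipative resolvent condition}\label{sec:resolvent}

Gl\"uck \cite[Theorem 1.1]{Glu2016} proved that the generator of an eventually norm continuous contraction semigroup on a real $L^p$-space, $1<p<\infty$, $p\neq2$, has no imaginary spectrum other than $0$. His work develops ideas of Krasnosel'ski\u{\i} and of Lyubich \cite{Lyu1970}. It uses ultrapowers and contractive projections, and it gives no rate. We need a resolvent bound whose exponent is less than three.

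\begin{theorem}[{\bf Dissipative resolvent bound}]\label{thm:resolvent}
Let $1<p<\infty$, $p\neq2$, and put
\[
\gamma:=1+\min\{p,p'\}\in(2,3).
\]
There is $\kappa>0$, depending only on $p$, such that every real $\ell^p$-negative matrix $A$ with $\|A\|_p\leq1$ satisfies
\begin{equation}\label{eq:resolvent}
\|(z\I-A)^{-1}\|_p\leq\frac3{x+\kappa|y|^\gamma},\qquad z=x+iy,\quad|y|\leq1,\quad x>-\kappa|y|^\gamma .
\end{equation}
\end{theorem}

This is a semi-discrete version, of fractional order $\gamma$, of the dissipative resolvent condition in \cite[Remark 2.1]{Tad2023}. Here it follows from contractivity alone. By transposition we may assume for the rest of this section that $1<p<2$.

\subsection{The cost of a sign change}
We show that a component of a solution cannot pass through zero with nonzero speed unless the $\ell^p$-norm decreases.

\begin{lemma}[{\bf Sign changes dissipate}]\label{lem:crossing}
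Let $1<p<2$. There are $\eta\in(0,1]$ and $c_0>0$, depending only on $p$, such that for every real $\ell^p$-negative $A$ with $\|A\|_p\leq1$ and every $\bu\in\R^N$,
\[
\cE_A(\bu)\geq c_0\sum_{j\in Z}|(A\bu)_j|^p,\qquad Z=Z(\bu):=\{j:\ |u_j|\leq\eta|(A\bu)_j|\}.
\]
\end{lemma}

\begin{proof}
Let $X$ be a random variable equal to $\epsilon$ with probability $2/3$ and to $-2\epsilon$ with probability $1/3$, so that $\Ex X=0$. The function
\[
\omega(t):=\Ex J(t+X)-J(t)-\big|\Ex[XJ(t+X)]\big|
\]
is continuous, and $3\omega(0)=(2-2^{p-1})\epsilon^{p-1}-(2+2^p)\epsilon^p$. Since $p<2$, we can fix $\epsilon>0$ with $\omega(0)>0$. We then fix $\eta$ and $c_0$ so that $\omega\geq c_0$ on $[-\eta,\eta]$.

Put $d_j=(A\bu)_j$. Define a random vector $\bv$ by $v_j=d_jX_j$ for $j\in Z$ and $v_j=0$ otherwise, where the $X_j$ are independent copies of $X$. Independence removes the off-diagonal entries of $A$:
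\[
\Ex\big[(A\bv)_jJ(u_j+v_j)\big]=A_{jj}\,\Ex\big[v_jJ(u_j+v_j)\big].
\]
The inequality $\Ex\,\cE_A(\bu+\bv)\geq0$ therefore reads
\[
\cE_A(\bu)\geq\sum_{j\in Z}\Big\{d_j\big(\Ex J(u_j+v_j)-J(u_j)\big)+A_{jj}\,\Ex\big[v_jJ(u_j+v_j)\big]\Big\}.
\]
For $j\in Z$ we have $u_j=t_jd_j$ with $|t_j|\leq\eta$. Since $|A_{jj}|\leq1$, the $j$th term is at least $|d_j|^p\omega(t_j)\geq c_0|d_j|^p$.
\end{proof}

\subsection{Proof of theorem \ref{thm:resolvent}}
We first show that
\begin{equation}\label{eq:axis}
|(A-iy\I)\bw|_p\geq\kappa|y|^{p+1}|\bw|_p,\qquad\bw\in\C^N,\quad|y|\leq1 .
\end{equation}
Let $y\neq0$, $|\bw|_p=1$ and $\br=(A-iy\I)\bw$. We shall take $\kappa\leq1/8$, so we may assume that $|\br|_p\leq|y|/8$. Consider the real vectors $\bu^\theta=\Re(e^{i\theta}\bw)$, and denote the mean over $\theta\in[0,2\pi]$ by $\langle\cdot\rangle$. For $v,w\in\C$,
\[
\big\langle\Re(e^{i\theta}v)\,J(\Re(e^{i\theta}w))\big\rangle=\langle|\cos\theta|^p\rangle\,\Re\big(v\overline{J(w)}\big).
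\]
Since $A$ is real, $A\bu^\theta=\Re(e^{i\theta}A\bw)$. H\"older's inequality now gives
\begin{equation}\label{eq:upper}
\langle\cE_A(\bu^\theta)\rangle=-\langle|\cos\theta|^p\rangle\,\Re\sum_jr_j\overline{J(w_j)}\leq|\br|_p .
\end{equation}

Call an index $j$ \emph{good} if $w_j\neq0$ and $|r_j|\leq|y||w_j|/4$. The other indices contribute at most $(4|\br|_p/|y|)^p\leq1/2$ to $\sum|w_j|^p$. For a good $j$ put $\phi=\theta+\arg w_j$. Then
\[
u_j^\theta=|w_j|\cos\phi,\qquad(A\bu^\theta)_j=-y|w_j|\sin\phi+\Re(e^{i\theta}r_j).
\]
Suppose that $|\cos\phi|\leq\eta|y|/2$. Then $|\sin\phi|\geq3/4$, so $|(A\bu^\theta)_j|\geq|y||w_j|/2$ and $j\in Z(\bu^\theta)$. This occurs for a proportion of angles $\theta$ which is at least $\eta|y|/\pi$. By lemma \ref{lem:crossing},
\[
\langle\cE_A(\bu^\theta)\rangle\geq c_0\frac{\eta|y|}\pi\Big(\frac{|y|}2\Big)^p\sum_{j\text{ good}}|w_j|^p\geq\frac{c_0\eta}{2^{p+1}\pi}|y|^{p+1}.
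\]
Together with \eqref{eq:upper}, this proves \eqref{eq:axis}.

Now let $d=\kappa|y|^\gamma$ and $|\bw|_p=1$. By \eqref{eq:axis}, $|(z\I-A)\bw|_p\geq d-|x|$, which proves \eqref{eq:resolvent} for $x\leq0$. For $x>0$, contractivity of $e^{tA}$ also gives $|(z\I-A)\bw|_p\geq x$, and $\max\{x,d-x\}\geq(x+d)/3$. \qed

\section{Stability of Runge-Kutta methods for real systems}\label{sec:real}

\subsection{From the resolvent bound to power-boundedness}
With $\kappa$ and $\gamma$ from theorem \ref{thm:resolvent}, we replace the semi-disc by the smaller convex set
\[
\Sigma_R:=\{z=x+iy:\ |z|\leq R,\ \ x\leq-\kappa R^{1-\gamma}|y|^\gamma\}.
\]
A direct use of Cauchy's formula loses a power of $n$. We avoid the loss by comparing the RK step with a contraction. For $a_2\geq1/2$ put
\[
g(z):=1-\theta+\theta e^{z/\theta}=1+z+a_2z^2+O(z^3),\qquad\theta:=\frac1{2a_2}\in(0,1].
\]
Then $\|g(A)\|_p\leq1$ for all $\ell^p$-negative $A$. If $a_2=1/2$, then $g(z)=e^z$.

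\begin{theorem}[{\bf Comparison with a contraction}]\label{thm:compare}
Let $1<p<\infty$, $p\neq2$, and $a_2\geq1/2$. Let $r\geq2$ be an integer with $\Ps(z)-g(z)=O(z^{r+1})$, and suppose that
\begin{equation}\label{eq:Sigma}
|\Ps(z)|<1\qquad\text{for all }z\in\Sigma_R\setminus\{0\}.
\end{equation}
Fix $0<\CFL<R$ and $0\leq\alpha<\frac{r+1}\gamma-1$. Then there is $K$ such that all real $\ell^p$-negative $A$ with $\|A\|_p\leq\CFL$ satisfy
\begin{equation}\label{eq:compare}
\|\Ps^n(A)-g^n(A)\|_p\leq Kn^{-\alpha},\qquad\text{and hence}\qquad\|\Ps^n(A)\|_p\leq1+Kn^{-\alpha},\qquad n\geq1 .
\end{equation}
\end{theorem}

\begin{proof}
Since $\|\Ps(A)\|_p\leq K$, it suffices to treat large $n$.

\emph{Step 1: the contour.} Let $\Gamma_n=\frac1n+\partial\Sigma_R$, with $n\geq2/(R-\CFL)$. Theorem \ref{thm:resolvent}, applied to $A/R$, shows that the spectrum of $A$ lies in $\Sigma_R\cap\{|z|\leq\CFL\}$, so that $\Gamma_n$ encloses it. The same theorem bounds the resolvent of $A$ by $3n$ on the part of $\Gamma_n$ where $x=\frac1n-\kappa R^{1-\gamma}|y|^\gamma$. On the remaining circular part $|z|\geq\CFL+\frac1n$, and the resolvent is bounded by $n$. The length of $\Gamma_n$ is at most $2\pi R$. Hence, for $f$ analytic on and inside $\Gamma_n$,
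\begin{equation}\label{eq:Cauchy}
\|f(A)\|_p\leq3Rn\max_{\Gamma_n}|f| .
\end{equation}

On $\Sigma_R$ we have $|z|^\gamma\leq K|x|$ and $|g(z)|\leq1-\theta+\theta e^{x/\theta}$. Therefore
\begin{equation}\label{eq:local}
|g(z)|\leq1-c|z|^\gamma,\qquad|\Ps(z)|\leq1-c|z|^\gamma+K|z|^3,\qquad z\in\Sigma_R .
\end{equation}
Using $\gamma<3$ near the origin and \eqref{eq:Sigma} away from it, we get $|\Ps(z)|\leq1-c|z|^\gamma$ on all of $\Sigma_R$. A shift by $1/n$ changes $\Ps$ and $g$ by $O(1/n)$, so
\begin{equation}\label{eq:decay}
|\Ps^n(z)|+|g^n(z)|\leq K\exp\big(-cn|z-\tfrac1n|^\gamma\big),\qquad z\in\Gamma_n .
\end{equation}

\emph{Step 2: expansion in a bounded variable.} Put $\beta=(1+\alpha)/(r+1)$, which is less than $1/\gamma$, and fix $\beta'\in(\beta,1/\gamma)$. Let
\[
\tau=n^{-\beta},\qquad\zeta=\zeta(z)=\frac z{\tau-z},\qquad z=\frac{\tau\zeta}{1+\zeta}.
\]
Negativity gives $\|\zeta(A)\|_p=\|\tau(\tau\I-A)^{-1}-\I\|_p\leq2$. If $|\zeta|\leq1/2$, then $|z|\leq\tau$ and $n|z|^{r+1}\leq n^{-\alpha}$. On this disc the function
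\[
H(\zeta):=\big(\Ps(z)/g(z)\big)^n-1
\]
is therefore analytic and bounded by $Kn^{-\alpha}$. Fix an integer $m$ with $m(\beta'-\beta)\geq1+\alpha$, and let $Q$ be the Taylor polynomial of $H$ of degree $m-1$. By Cauchy's estimates its coefficients are $O(n^{-\alpha})$, and
\begin{equation}\label{eq:Q}
\|Q(\zeta(A))\|_p\leq Kn^{-\alpha},\qquad|H(\zeta)-Q(\zeta)|\leq K|\zeta|^m\quad\text{for }|\zeta|\leq\tfrac14 .
\end{equation}

\emph{Step 3: the remainder.} The function $f=\Ps^n-g^n-g^nQ(\zeta)$ is analytic for $\Re z<\tau$. On $\Gamma_n$ we have $\Re z\leq1/n\leq\tau/2$, and so $|\zeta|\leq\min\{1,2|z|/\tau\}$. Where $|z|\leq n^{-\beta'}$, the bounds \eqref{eq:decay} and \eqref{eq:Q} give
\[
|f|=|g^n|\,|H-Q|\leq Kn^{-m(\beta'-\beta)}\leq Kn^{-1-\alpha}.
\]
On the rest of $\Gamma_n$ the factor $Q(\zeta)$ is bounded, and \eqref{eq:decay} gives $|f|\leq K\exp(-cn^{1-\beta'\gamma})\leq Kn^{-1-\alpha}$. Thus $\|f(A)\|_p\leq Kn^{-\alpha}$ by \eqref{eq:Cauchy}. Since $\|g^n(A)\|_p\leq1$, the first bound in \eqref{eq:Q} completes the proof.
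\end{proof}

Passing from polynomial resolvent growth near the origin to polynomial decay is familiar from quantified Katznelson-Tzafriri theorems; see \cite{Sei2016}. The strict inequality $\gamma<3$ allows us to lose an arbitrarily small power of $n$ in this passage.

\subsection{The classification}
We can now state the answer for real systems. Parts (ii) and (iii) are the known results recalled in sections \ref{sec:range} and \ref{sec:circle}.

\begin{theorem}[{\bf Stability for real systems}]\label{thm:real}
The explicit RK method \eqref{eq:RK} is $\ell^p$-stable for real systems
\begin{enumerate}
\item[(i)] if and only if $a_2\geq1/2$, when $1<p<\infty$ and $p\neq2$;
\item[(ii)] if and only if the interval condition \eqref{eq:IIC} holds, when $p=2$;
\item[(iii)] always, when $p=1$ or $p=\infty$.
\end{enumerate}
If the interval condition holds, then for every $1\leq p\leq\infty$ each $\CFL\in(0,\CFL_s)$ is admissible for real systems.
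\end{theorem}

\begin{proof}
Necessity in (i) is corollary \ref{cor:unstable}. For sufficiency we verify \eqref{eq:Sigma} for some $R$. The bound \eqref{eq:local} was obtained without \eqref{eq:Sigma}. With $R=1$ it shows that $|\Ps(z)|<1$ for all small $z\in\Sigma_1\setminus\{0\}$. Since $\Sigma_R\subset\Sigma_1\cap\{|z|\leq R\}$ for $R\leq1$, condition \eqref{eq:Sigma} holds for small $R$. Theorem \ref{thm:compare} with $r=2$ and $\alpha=0$ gives stability.

Now assume \eqref{eq:IIC}, so that $a_2\geq1/2$, and let $\CFL<R<\CFL_s$. The set $\Sigma_R\setminus\{0\}$ lies in the interior of $B^-_{\CFL_s}$, where $|\Ps|<1$ by the maximum principle. So $\CFL$ is admissible for the exponents in (i). The case $p=2$ is Tadmor's theorem, and $p=1,\infty$ are covered by theorem \ref{thm:max} below.
\end{proof}

\begin{remark}[{\bf Convergence without smoothness}]
Let the method have order $r\geq2$. Under the hypotheses of theorem \ref{thm:compare}, with $A=\Delta t\,\LN$, estimate \eqref{eq:compare} reads
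\[
|\bu_n-e^{n\Delta t\LN}\bu_0|_p\leq Kn^{-\alpha}|\bu_0|_p
\]
for all initial data. Since $\gamma<3$, for RK4 one may always take $\alpha=2/3$. Plane rotations show that no such rate holds in $\ell^2$.
\end{remark}

\subsection{An example from the method of lines}

\begin{example}[{\bf Non-monotone finite volumes}]
Consider transport on an arbitrary mesh, with cell volumes $m_j>0$ and real face fluxes $q_{jk}=-q_{kj}$ satisfying $\sum_kq_{jk}=0$:
\[
m_j\dot y_j=\sum_k\big(\tfrac12q_{jk}+\nu_{jk}\big)(y_k-y_j),\qquad\nu_{jk}=\nu_{kj}\geq|1-2/p|\,|q_{jk}| .
\]
Monotonicity would require $\nu_{jk}\geq|q_{jk}|/2$, so for $4/3<p<4$ this class contains non-monotone schemes. Summing over faces, we find for real solutions
\[
\frac1p\frac{d}{dt}\sum_jm_j|y_j|^p=\sum_{j<k}\Big(\tfrac12q_{jk}F(y_j,y_k)-\nu_{jk}e(y_j,y_k)\Big).
\]
This is nonpositive because $|F|\leq2|\mu|e$ for real arguments. To check the inequality from \eqref{eq:eF}, we may take $t,\mu\geq0$. For $\cos\varphi=-1$ it follows from $\sinh\mu t\leq\mu\sinh t$. For $\cos\varphi=1$ we use
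\[
0\leq\mu\sinh t-\sinh\mu t\leq\mu(\cosh t-\cosh\mu t),
\]
where the upper bound follows on differentiation from $e^{-t}\leq\cosh\mu t-\mu\sinh\mu t$.

The scheme is thus negative in the volume-weighted $\ell^p$-norm. Theorem \ref{thm:real} shows that RK4 is stable in this norm for $\Delta t\|\LN\|_p\leq2.6$, with a constant independent of the mesh.
\end{example}

\section{Stability for complex systems}\label{sec:complex}

Complex systems can oscillate without dissipation, since adding $iy\I$ preserves $\ell^p$-negativity. Taking $N=1$ shows that the interval condition is necessary, and that no $\CFL>\CFL_s$ is admissible.

\subsection{The interval condition suffices in $\ell^1$ and $\ell^\infty$}

\begin{theorem}[{\bf Stability in $\ell^1$ and $\ell^\infty$}]\label{thm:max}
Let $p\in\{1,\infty\}$, and let \eqref{eq:RK} satisfy the interval condition. Then it is $\ell^p$-stable for complex systems, and each $\CFL\in(0,\CFL_s)$ is admissible.
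\end{theorem}

The Gershgorin discs may now touch the imaginary axis at different points, so the circle condition fails. We expand along paths of matrix entries, using the classical link between matrix functions and divided differences \cite{Opi1964}. Each path will be shown to select a single frequency, up to $O(n^{-1/2})$.

\begin{proof}
By transposition we take $p=\infty$. Let $A$ be $\ell^\infty$-negative with $\|A\|_\infty\leq\CFL$. Put $\rho=(\CFL_s-\CFL)/4$ and $R=\CFL+3\rho<\CFL_s$. Write $A=D+B$, where $D$ is diagonal with entries $c_j=A_{jj}-\rho=:-x_j+iv_j$, and put $r_j=\sum_k|B_{jk}|$. Then
\begin{equation}\label{eq:discs}
\rho\leq r_j\leq x_j,\qquad|c_j|+r_j\leq R-\rho .
\end{equation}

\emph{Step 1: reduction to a path.} Insert the Neumann series of $(z\I-D-B)^{-1}$ in Cauchy's formula on a large circle. For a polynomial $f$, the sum of the moduli in row $j_0$ of $f(A)$ is then at most
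\[
\sum_{k=0}^{\deg f}\ \sum_{j_1,\dots,j_k}|B_{j_0j_1}|\cdots|B_{j_{k-1}j_k}|\,\big|f[c_{j_0},\dots,c_{j_k}]\big|,
\]
where the brackets denote divided differences. This is the expectation of
\[
\sum_kr_{j_0}\cdots r_{j_{k-1}}\big|f[c_{j_0},\dots,c_{j_k}]\big|
\]
for the Markov chain with transition probabilities $|B_{jl}|/r_j$. We relabel the indices along a path and use $r_j\geq\rho$. It then suffices to prove, for every sequence $(c_j,r_j)_{j\geq0}$ satisfying \eqref{eq:discs}, that
\[
\sum_{k=0}^{sn}|\Lambda_k|\leq K,\qquad\Lambda_k:=\frac1{2\pi i}\oint\Ps^n(z)\prod_{j=0}^k\frac{r_j}{z-c_j}\,dz .
\]
We may integrate over $\Gamma(\xi)=\partial\{|z|\leq R,\ \Re z\leq\xi\}$ for any $|\xi|\leq\rho/2$.

\emph{Step 2: small $k$.} On $\Gamma(-\rho/2)$ we have $|\Ps|\leq q<1$ for some constant $q$, and $|r_j/(z-c_j)|\leq2R/\rho$. Fix $\epsilon\in(0,1)$ with $q(2R/\rho)^\epsilon<1$ and put $m=\lceil\epsilon n\rceil$. Then $\sum_{k<m}|\Lambda_k|\leq Kq^n(2R/\rho)^m\leq K$.

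\emph{Step 3: $m\leq k\leq sn$.} On the circular part of $\Gamma(\xi)$ we have $|r_j/(z-c_j)|\leq R/(R+\rho)$ and $|\Ps|\leq1+K|\xi|$. Hence there is $\xi_0\in(0,\rho/2]$ such that this part contributes at most $Ke^{-cn}$ whenever $|\xi|\leq\xi_0$.

On the vertical part write $z=\xi+iy$, and put $T(y)=\Re\big(\Ps'(iy)\overline{\Ps(iy)}\big)$. Since $|\Ps(iy)|\leq1$, Taylor expansion of $|\Ps|^2$ gives
\[
|\Ps(z)|\leq\exp\big(\xi T(y)+K\xi^2\big).
\]
By \eqref{eq:discs},
\[
\Big|\frac{r_j}{z-c_j}\Big|\leq\frac{x_j}{x_j+\xi}\Big(1+\frac{(y-v_j)^2}{(x_j+\xi)^2}\Big)^{-1/2}\leq\exp\Big(-\frac\xi{x_j}+K\xi^2-c(y-v_j)^2\Big).
\]
Let $v_*$ be the mean of $v_0,\dots,v_{m-1}$, which does not depend on $k$. Then
\[
\sum_{j\leq k}(y-v_j)^2\geq\epsilon n(y-v_*)^2,\qquad|T(y)-T(v_*)|\leq K|y-v_*| .
\]
We absorb the cross term $Kn|\xi||y-v_*|$ by Young's inequality. The modulus of the integrand is then at most
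\[
\exp\big(-\xi d_k+K_1n\xi^2-cn(y-v_*)^2\big),\qquad d_k:=\sum_{j\leq k}\frac1{x_j}-nT(v_*).
\]
Here $|d_k|\leq K_2n$. Choose $\xi=\delta d_k/n$ with $\delta=\min\{\xi_0/K_2,1/(2K_1)\}$. Integration in $y$ gives
\[
|\Lambda_k|\leq Kn^{-1/2}e^{-\delta d_k^2/(2n)}+Ke^{-cn}.
\]
Since $d_{k+1}-d_k\geq1/R$, the sum over $m\leq k\leq sn$ is bounded.
\end{proof}

\subsection{The interval condition is not enough for the other exponents}

\begin{theorem}[{\bf Instability for $p\notin\{1,2,\infty\}$}]\label{thm:complex}
Let $1<p<\infty$, $p\neq2$. There are a second-order explicit RK method satisfying the interval condition and a number $\chi>0$, both depending on $p$, with the following property. For every $\CFL>0$ there is $c>0$ such that, for each large $n$, some complex $\ell^p$-negative matrix $A$ satisfies
\[
\|A\|_p\leq\CFL,\qquad\|\Ps^n(A)\|_p\geq cn^\chi .
\]
\end{theorem}

\begin{proof}
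Take $\sigma$ and $M$ from proposition \ref{prop:G}, and an integer $q\geq2$ with $\frac1{2q}<\frac\sigma{2+\sigma}$. Let $s=2q$, and let $\Ps$ be the Taylor polynomial of order $s$ of $\exp(z+z^3-(-1)^qz^{2q})$. It has real coefficients and $a_2=1/2$, so it belongs to a second-order explicit RK method\footnote{Take the Butcher matrix with ones on the subdiagonal and zeros elsewhere, and the weights $b_k=a_k-a_{k+1}$, where $a_1=1$ and $a_{s+1}=0$.}. Near the origin, $f=\log\Ps$ satisfies
\[
\Re f(i\eta)=-\eta^{2q}+O(|\eta|^{2q+1}),\qquad\Im f(i\eta)=\eta-\eta^3+O(|\eta|^5),\qquad\eta\in\R .
\]
In particular, the interval condition holds.

Put $\lambda=\CFL/(2+12M)$ and
\[
A=\lambda\GN+iy\I,\qquad y=n^{-1/(2q)},\qquad\delta=n^{-1/(2+\sigma)} .
\]
The matrix $A$ is $\ell^p$-negative, and $\|A\|_p\leq\CFL$ for large $n$. Note that $\delta/y\to0$.

Formula \eqref{eq:G} also defines a convolution on $\Z$ with summable kernel. Periodization intertwines it with $\GN$, and the $\ell^p$-norm of the periodization of any $\bv\in\ell^1(\Z)$ tends to $|\bv|_p$ as $N\to\infty$. It therefore suffices to bound from below the norm on $\ell^p(\Z)$ of the Fourier multiplier
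\[
m(\xi)=\Ps^n\big(i\eta(\xi)-\lambda M\psi(\xi)\big),\qquad\eta(\xi)=y+\lambda\sin\xi .
\]
This norm is the same for $p$ and $p'$. We estimate it for $p_*=\min\{p,p'\}<2$.

For $|\xi|\leq\delta$ write $m=e^{in\Theta}e^H$, where
\[
\Theta=\Im f(i\eta),\qquad H=n\Re f(i\eta)+n\big(f(i\eta-\lambda M\psi)-f(i\eta)\big).
\]
We have $ny^{2q}=n\delta^{2+\sigma}=1$. With \eqref{eq:psi} this gives, uniformly for $|\xi|\leq\delta$,
\[
|H|\leq K,\qquad|H'|\leq K/\delta,\qquad\Theta''=-6\lambda^2y\,(1+o(1)).
\]
Fix a nonzero $\phi\in C_c^\infty(-1,1)$, and define sequences $\bv,\bw$ by $\widehat\bv(\xi)=\phi(\xi/\delta)$ and $\widehat\bw=m\widehat\bv$. Then $|\bv|_{p_*}\leq K\delta^{1-1/p_*}$, and $|\bw|_2^2\geq c\delta$ by Parseval's identity.

Van der Corput's lemma \cite[\S VIII.1.2]{Ste1993} states that if $\Psi$ is real and $|\Psi''|\geq\Lambda>0$ on an interval, then $|\int e^{i\Psi}a|\leq K\Lambda^{-1/2}(\sup|a|+\int|a'|)$ there. We apply it with $\Psi=n\Theta+j\xi$ and $a=e^H\phi(\xi/\delta)$, and obtain $|\bw|_\infty\leq K(ny)^{-1/2}$. Since $|\bw|_2^2\leq|\bw|_{p_*}^{p_*}|\bw|_\infty^{2-p_*}$, we conclude that
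\[
\frac{|\bw|_{p_*}}{|\bv|_{p_*}}\geq c\,(ny\delta^2)^{\frac1{p_*}-\frac12}=cn^\chi,\qquad\chi=\Big(\frac\sigma{2+\sigma}-\frac1{2q}\Big)\Big|\frac1p-\frac12\Big|>0 .\qedhere
\]
\end{proof}

Together with Tadmor's theorem for $p=2$, we have proved the following.

\begin{corollary}[{\bf The three exceptional exponents}]
Let $1\leq p\leq\infty$. The interval condition characterizes the explicit RK methods which are $\ell^p$-stable for complex systems if and only if $p\in\{1,2,\infty\}$.
\end{corollary}

Three points are not settled here. We have not determined which methods are stable for complex systems when $p\notin\{1,2,\infty\}$; in particular, theorem \ref{thm:complex} makes no claim about RK4. We have not treated the endpoint $\CFL=\CFL_s$ for $p\neq2$. Finally, we know only that the best exponent in \eqref{eq:resolvent} lies between $2+\sigma$ and $1+\min\{p,p'\}$.

\appendix
\section{A three-point inequality}

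The estimate \eqref{eq:Hardy} is a discrete relative of the Hardy-type inequalities behind the boundedness of $u\mapsto|u|$ on Sobolev spaces of order slightly above one \cite{BM1991}. It rests on the following property of the function $b$ in \eqref{eq:b}.

\begin{lemma}\label{lem:three}
There is an absolute constant $K$ such that for all $w_-,w_0,w_+\in\C^2$,
\[
b(w_-,w_0)+b(w_0,w_+)\leq\tfrac{19}{40}\,b(w_-,w_+)+K|w_+-2w_0+w_-|^2 .
\]
\end{lemma}

\begin{proof}
Write $w_\pm=m\pm d$. We first treat the midpoint, and claim that
\begin{equation}\label{eq:mid}
b(w_-,m)+b(m,w_+)\leq\tfrac{\sqrt2}3\,b(w_-,w_+).
\end{equation}
This is trivial if $d=0$, so by homogeneity we may take $|d|=1$. Then $b(w_-,w_+)=4(|m|^2/4+2)^{-1/2}$. Put $U=|m|^2+9/4$ and $V=\Re\langle m,d\rangle$, so that $|V|\leq|m|$. By the Cauchy-Schwarz inequality, the left side of \eqref{eq:mid} is
\[
(U-V)^{-1/2}+(U+V)^{-1/2}\leq2\big(U-V^2/U\big)^{-1/2}.
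\]
Moreover,
\[
U-\frac{V^2}U\geq\frac59|m|^2+\frac94\geq\frac98\Big(\frac{|m|^2}4+2\Big),
\]
and \eqref{eq:mid} follows.

The function $\sqrt b$ is homogeneous of degree one and continuously differentiable away from the origin, so it is globally Lipschitz. Hence, for every $\epsilon>0$,
\[
b(w_\pm,w_0)\leq(1+\epsilon)\,b(w_\pm,m)+K_\epsilon|w_0-m|^2 .
\]
Since $2|w_0-m|=|w_+-2w_0+w_-|$ and $\sqrt2/3<19/40$, the lemma follows from \eqref{eq:mid} with a small fixed $\epsilon$.
\end{proof}

\end{document}
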